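# On the number of potential support vectors collected along a random walk

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A datum of a separable training set is a potential support vector (PSV) if future data can turn it into a support vector. We ask how many PSVs a moving sensor accumulates. The sensor performs $n$ steps of a centered Gaussian random walk in $\mathbb R^d$ and receives noise-free labels from a hyperplane through its starting point. We show that the count first rises and then collapses. Every datum is a PSV as long as $n$ is below a constant times $d^{5/2}/\sqrt{\log d}$. When $n$ is larger than this by a constant factor, at most $n^{1/2+\varepsilon}$ data are PSVs. For each $n$ above a constant times $d^{5/2}$, their number is of order $d^{5/4}$, regardless of the length of the walk. Each statement holds with probability at least $1-\varepsilon$, with constants depending only on $\varepsilon$.**

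*Index Terms—* **support vector machines, data selection, mobile sensors, random walks, statistical dimension, convex analysis**

## I. Introduction

A mobile sensor that maps the boundary between two regions records a label at every position it visits. If memory and bandwidth are scarce, it should keep only the measurements that can still affect the reconstructed boundary. For the hard-margin support vector machine, these were identified by Del Favero, Varagnolo, Dinuzzo, Schenato and Pillonetto [1], [2]. A datum can become a support vector, and is then called a *potential support vector* (PSV), exactly when some separating hyperplane passes through it.

The sensors simulated in [1] move by random walks, but the theory there applies to a given training set and does not predict how much of it survives. This leaves a natural question: *how many PSVs lie on the trajectory of a random walk?*

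Related counts are known in other models. For inputs in general position, PSVs correspond to the extreme patterns of Cover [3]. He showed that, for a labeling drawn uniformly among the separable ones, their mean number tends to twice the number of parameters. In [4] the same quantity is bounded for independent inputs, under the name of version space compression set size. The sharpest results we know concern independent uniform points on a sphere, with labels and classifiers given by hyperplanes through the center. In that case the count is the number of vertices of a random polytope in a half-sphere. Its mean has a finite limit as the sample grows [5], [6], and Kabluchko [7] proved that this limit is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$ in high dimension.

For random walks, the available results concern unlabeled convex hulls. In [8] the mean number of vertices is computed; it grows like $(\log n)^{d-1}$ for fixed $d$. In [9], [10] the probability that the hull contains the origin is studied through the intersection of a cone with a random subspace. We borrow this point of view. The new difficulty is that our cone is itself random, since it depends on all the passages of the walk near the boundary. We know of no earlier count of PSVs along a random walk.

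We answer the question for a centered Gaussian walk started on a flat boundary, with noise-free labels. Two features stand out.

- The count is far from monotone. With probability close to one, nothing can be discarded at a time of order $d^{5/2}/\sqrt{\log d}$. After a constant multiple of that time, little more than the square root of the number of data has to be kept.
- For long walks the count is of order $d^{5/4}$ in probability, with no logarithmic factor and no dependence on $n$. The exponent is smaller than the value $3/2$ found for the mean in the independent model of [7].

Section II fixes the notation and states the external results that are used. Section III contains the model and the main theorem. Section IV reduces the problem to one coordinate of the walk and gives conditions for retaining or discarding a datum. Section V derives the theorem, and Section VI concludes. The propositions are proved in the Appendix.

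## II. Notation and review of some Gaussian and conic geometry results

We use the following conventions:

- $c,C$ are positive absolute constants that may change from line to line, while $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$;
- $Z$ is a standard normal variable and $u_+:=\max(u,0)$;
- a *standard walk* starts at $0$ at time $0$ and has independent $\mathcal N(0,1)$ increments;
- for $f\in\mathbb R^n$ we set
$$\|f\|^2:=\sum_{j=1}^{n-1}(f_{j+1}-f_j)^2,$$
and distances between sequences refer to this seminorm;
- $\mathcal V$ is $\mathbb R^n$ modulo constant sequences. It is a Euclidean space with norm $\|\cdot\|$, in which a standard walk $(W_1,\dots,W_n)$ is a standard Gaussian vector.

Four published results are needed. In the first two, $g$ is a standard Gaussian vector in a Euclidean space.

- **(F1)** [11, Thm. 7.1]. Let $M$ be a closed convex cone with *statistical dimension* $\delta:=\mathbb E\|\Pi_Mg\|^2$, where $\Pi_M$ is the projection onto $M$. Let $L$ be a uniformly random subspace of codimension $p$, and let $t>0$. The probability of $M\cap L\neq\{0\}$ is at most $4e^{-ct^2/(\delta+t)}$ if $p\ge\delta+t$. It is at least $1-4e^{-ct^2/(\delta+t)}$ if $p\le\delta-t$.
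- **(F2)** For a closed set $B$ of positive measure, $\mathbb E\operatorname{dist}^2(g,B)\le-2\log\mathbb P(g\in B)$. This is Talagrand's transportation inequality [12], applied to the law of $g$ conditioned on $B$.
- **(F3)** [13]. A centered Gaussian vector $V$ satisfies $\mathbb P(|V_j|\le b_j\ \forall j)\ge\prod_j\mathbb P(|V_j|\le b_j)$.
- **(F4)** Let $\Gamma_t$ be the squared Euclidean distance of a standard Gaussian vector in $\mathbb R^t$ from the cone of vectors with nonnegative partial sums, with $\Gamma_0=0$. For $\theta>-1/2$,
$$\mathbb E\,e^{-\theta\Gamma_t}=\prod_{s=1}^t\Big(1-\frac{1-z}{2s}\Big),\qquad z:=(1+2\theta)^{-1/2}.\tag{1}$$
Indeed, the polar cone is a Weyl chamber of type $B_t$. Its intrinsic volumes form the law of a sum of independent Bernoulli$(1/(2s))$ variables, $s\le t$ [10, Thm. 4.2]. By the conic Steiner formula [14], $\Gamma_t$ is the corresponding mixture of chi-square variables.

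## III. Random-walk training sets and the main result

**Definition 1.** Let $n,d\ge2$. The position of the sensor at time $i$ is $x_i=\xi_1+\dots+\xi_i$, where the $\xi_j$ are independent $\mathcal N(0,I_d)$ vectors. Write $x_i=(H_i,U_i)\in\mathbb R\times\mathbb R^{d-1}$ and $y_i:=\operatorname{sign}H_i$. The training set is $\mathcal D_n:=\{(x_i,y_i)\}_{i\le n}$.

An affine change of coordinates reduces to this case every centered nondegenerate Gaussian walk labeled by a hyperplane through its starting point.

We take the characterization of [1, Prop. 4] as the definition of a PSV. It is shown there to be equivalent to the possibility of making $x_i$ a support vector by adding data that preserve separability.

**Definition 2.** We write $x_i\in\mathrm{PSV}(\mathcal D_n)$ if there is a nonconstant affine function $A$ with $A(x_i)=0$ and $y_jA(x_j)\ge0$ for all $j$. Otherwise $x_i$ is *discardable*.

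**Theorem 3.** For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for any given $n,d\ge2$, each of the following holds with probability at least $1-\varepsilon$:

1) if $n\le c_\varepsilon\, d^{5/2}/\sqrt{\log d}$, then $|\mathrm{PSV}(\mathcal D_n)|=n$;

2) if $n\ge C_\varepsilon\, d^{5/2}/\sqrt{\log d}$, then $|\mathrm{PSV}(\mathcal D_n)|\le n^{1/2+\varepsilon}$;

3) if $n\ge C_\varepsilon\, d^{5/2}$, then $c_\varepsilon\, d^{5/4}\le|\mathrm{PSV}(\mathcal D_n)|\le C_\varepsilon\, d^{5/4}$.

Assertions 1) and 2) locate the collapse up to a constant factor. Before it, even the position farthest from the boundary lies on a separating hyperplane. This is an extreme form of the warning in [1] against selecting data by their distance from the boundary.

In a fixed dimension, such as the planar one of [1], assertion 3) shows that the number of PSVs is bounded in probability as $n\to\infty$. By contrast, the mean number of vertices of the convex hull diverges.

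## IV. Conditions for retaining and discarding a datum

### A. A dimension criterion

Let $W$ be a standard walk independent of the data, and let $\mathbb E_W$ denote expectation over $W$ alone. Define
$$N_i:=\{f\in\mathbb R^n:\ f_j/H_j\le f_i/H_i\ \ \forall j\},\qquad D_i:=\mathbb E_W\operatorname{dist}^2(W,N_i).$$
The number $D_i$ depends only on the scalar walk $H$, and not on $d$. It is approximately the dimension from which $x_i$ becomes a PSV.

**Proposition 4.** Almost surely:

1) if $D_i\le d/4$, then $\mathbb P(x_i\notin\mathrm{PSV}(\mathcal D_n)\mid H)\le4e^{-cd}$;

2) if $D_i\ge2d$, then $\mathbb P(x_i\in\mathrm{PSV}(\mathcal D_n)\mid H)\le4e^{-cD_i}$.

### B. Sufficient conditions for being a PSV

We move $W$ into $N_i$ in two stages. First we squeeze it between $-\lambda|H|$ and $\lambda|H|$, and then we add a peak at time $i$. The cost of the first stage is
$$\Phi(\lambda):=\mathbb E_W\operatorname{dist}^2(W,B_\lambda),\qquad B_\lambda:=\{f:\ |f_j|\le\lambda|H_j|\ \ \forall j\}.$$
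This is the mean energy of a taut string in a tube around $W$. Tubes of constant width are studied in [15]. Here the width is random and nearly vanishes many times.

**Proposition 5.** If $n^{1/9}\le\lambda\le n$, then $\mathbb E\,\Phi(\lambda)\le C\sqrt{n/\lambda}$.

Call $i$ *$(\eta,T)$-isolated* if $|H_i|\le\eta$ and $|H_j|>2\eta$ whenever $0<|j-i|\le T$. The peak is much cheaper at such times.

**Proposition 6.** The following bounds hold.

1) With probability at least $1-4/n$, for all $i$ and all $\lambda\ge1$,
$$D_i\le\Phi(\lambda)+C\lambda^2\log n.$$

2) If $i$ is $(\eta,T)$-isolated, then $D_i\le2\Phi(\lambda)+64\lambda^2\eta^2/T$ for every $\lambda>0$.

### C. Sufficient condition for discardability

Each stage has a matching obstruction. For $0<\eta\le1$, let $R(\eta)$ be the largest $R$ for which there are times $1\le j_1<k_1<\dots<j_R<k_R\le n$ with
$$0<H_{j_r}\le\eta,\qquad-\eta\le H_{k_r}<0,\qquad k_r-j_r\ge\eta^{-2}.$$
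These crossings obstruct the squeezing. The obstruction to the peak is
$$e_i:=\min_{g\in G_i}\|g\|,\qquad G_i:=\{g:\ g_i=|H_i|,\ \ g_j\le|H_j|\text{ whenever }y_j=y_i\}.$$

**Proposition 7.** Let $0<\eta\le1$ and $s\ge1$. Then:

1) $\mathbb P(R(\eta)<s)\le Cs/(\eta\sqrt n)$;

2) if $R(\eta)\ge s$ and $e_i\ge\eta^2\sqrt s$, then $D_i\ge cs-1$.

Only the data with small $e_i$ escape this condition, and there are few of them.

**Proposition 8.** The following bounds hold.

1) If $1/n\le a\le1/8$, then $\mathbb E\,\#\{i:e_i\le a\}\le C\sqrt{na}$.

2) For every $\varepsilon\in(0,1/2)$ there is $\kappa=\kappa(\varepsilon)>0$ such that
$$\mathbb E\,\#\{i:e_i^2\le\kappa\log n\}\le C_\varepsilon n^{1/2+\varepsilon/2}.$$

**Remark 9.** The exponent $5/4$ can be read off informally. About $m=\eta\sqrt n$ data lie within distance $\eta$ of the boundary, and they are typically $\eta^{-2}$ steps apart. For $\lambda=n/s^2$, squeezing costs about $s$ and a peak costs about $\lambda^2\eta^4=m^4/s^4$. The best choice is $s=m^{4/5}$, which equals $d$ when $m=d^{5/4}$.

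## V. The three regimes

We now prove Theorem 3. Throughout, $K$ is a sufficiently large constant depending only on $\varepsilon$. It is fixed before $c_\varepsilon$ and $C_\varepsilon$.

### A. Short walks: assertion 1)

If $n\le d+1$, the inputs are affinely independent and all of them are PSVs. Otherwise, taking $c_\varepsilon$ small makes $d$ as large as we wish and ensures $d<n\le d^3$.

Set $\lambda:=n^{1/5}(\log n)^{-2/5}$. For large $n$ this lies in $[n^{1/9},n]$, and
$$\sqrt{n/\lambda}=\lambda^2\log n=n^{2/5}(\log n)^{1/5}\le Cc_\varepsilon^{2/5}d.$$
By Proposition 5, Markov's inequality and Proposition 6.1), with probability at least $1-1/K-4/n$ we have
$$\max_iD_i\le CKc_\varepsilon^{2/5}d\le d/4,$$
provided that $c_\varepsilon$ is small. On this event, Proposition 4 bounds the conditional probability that some datum is discardable by $4d^3e^{-cd}$. The total probability of failure is below $\varepsilon$. ∎

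### B. The collapse: assertion 2)

Take $\kappa$ from Proposition 8.2) and set
$$s:=\Big(\frac{\kappa\,n^2\log n}{K^4}\Big)^{1/5},\qquad\eta:=\frac{Ks}{\sqrt n},$$
so that $\eta^4s=\kappa\log n$. If $C_\varepsilon$ is large, then $n$ is large, $n\ge d$ and $\eta\le1$. Moreover $s/d\ge(\kappa C_\varepsilon^2/K^4)^{1/5}$ is as large as we wish.

By Proposition 7, with probability at least $1-C/K$ every $i$ with $e_i^2>\kappa\log n$ satisfies $D_i\ge cs\ge2d$. By Proposition 4, all these data are then discardable, except with probability $4ne^{-cs}$.

By Proposition 8.2), the probability that more than $n^{1/2+\varepsilon}$ data remain is at most $n^{-\varepsilon/2}$ times a constant depending on $\varepsilon$. Since $n$ is large, the three error probabilities sum to less than $\varepsilon$. ∎

### C. Long walks: upper bound in assertion 3)

For $k\ge0$ put
$$s_k:=2^kKd,\qquad\eta_k:=\frac{2^kKs_k}{\sqrt n},\qquad a_k:=\eta_k^2\sqrt{s_k}=\frac{(2^kK)^{9/2}d^{5/2}}{n}.$$
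If $C_\varepsilon\ge8K^{9/2}$, there is a largest $k^*\ge0$ with $a_{k^*}\le1/8$. For $k\le k^*$ we have $\eta_k\le1$ and $a_k\ge1/n$.

Let $\mathcal E$ be the event that $R(\eta_k)\ge s_k$ for all $k\le k^*$. By Proposition 7.1),
$$\mathbb P(\mathcal E^c)\le\sum_k\frac{C}{2^kK}\le\frac CK.$$

Assign each $i$ with $e_i>a_0$ to the largest $k\le k^*$ for which $e_i>a_k$. The mean size of class $k$ is at most $Cna_{k+1}\le Cs_k^{9/2}$. For $k<k^*$ this follows from Proposition 8.1), and for $k=k^*$ it follows from $n\le8na_{k^*+1}$.

On $\mathcal E$, each member of class $k$ has $D_i\ge cs_k\ge2d$, by Proposition 7.2). Propositions 4 and 8.1) therefore give
$$\mathbb E\big[|\mathrm{PSV}(\mathcal D_n)|\,\mathbf 1_{\mathcal E}\big]\le C\sqrt{na_0}+C\sum_{k\ge0}s_k^{9/2}e^{-cs_k}\le CK^{9/4}d^{5/4}.$$
Markov's inequality yields the upper bound with probability at least $1-\varepsilon/2$. ∎

### D. Long walks: lower bound in assertion 3)

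The datum minimizing $|H_i|$ is always a PSV, as one sees by translating the boundary. After decreasing $c_\varepsilon$, we may thus assume that $d$ is large in terms of $K$. We also have $n\ge d^{5/2}$. Set
$$u:=\frac{d^{5/4}}{K^5},\qquad\eta:=\frac{Ku}{\sqrt n},\qquad T:=\frac1{K^4\eta^2},\qquad\lambda:=\frac{K^4n}{d^2}.$$
Then $u\ge1$, $\eta\le1$, $n^{1/5}\le\lambda\le n$ and $\lambda^2\eta^2/T=d/K^4$.

By Proposition 7.1), at least $u$ indices satisfy $|H_i|\le\eta$, except with probability $C/K$. The mean number of such indices that are not $(\eta,T)$-isolated is at most
$$2\sum_{0<j-i\le T}\mathbb P(|H_i|\le2\eta,\ |H_j|\le2\eta)\le C\eta^2\sqrt{nT}=\frac{Cu}{K}.$$
Moreover, $\mathbb E\,\Phi(\lambda)\le Cd/K^2$ by Proposition 5.

Hence, with probability at least $1-C/K$, there are at least $u/2$ isolated indices and $\Phi(\lambda)\le d/K$. By Proposition 6.2), each isolated index then satisfies
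$$D_i\le\frac{2d}K+\frac{64d}{K^4}\le\frac d4.$$
Choose $\lceil u/2\rceil$ of them as a function of $H$. By Proposition 4, they are all PSVs except with probability $4d^{5/4}e^{-cd}$. The total probability of failure is below $\varepsilon/2$, which completes the proof of Theorem 3. ∎

## VI. Conclusions

We have counted the PSVs collected by a Gaussian random walk started on a flat boundary, with noise-free labels. In high dimension, a sensor that discards without loss typically has to store on the order of $d^{5/2}/\sqrt{\log d}$ data at an intermediate time. At any given time beyond a constant multiple of $d^{5/2}$, it typically needs only on the order of $d^{5/4}$. The memory of such a sensor must therefore be sized for the transient.

The constants have not been optimized, and the theorem concerns each given time rather than all times simultaneously. The profile of the count within the collapse remains open, as do non-Gaussian steps, curved boundaries and noisy labels.

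## Appendix

### A. Three estimates for scalar walks

Let $X,X'$ be independent standard walks.

**Lemma 10.** Let $t\ge0$ be an integer.

1) If $I$ is an interval of length $r\in(0,1]$ at distance $\rho$ from $0$, then
$$\mathbb P(X_s\notin I,\ 1\le s\le t)\le\frac{C(r^{-1}+\rho)}{\sqrt{t+1}}.\tag{2}$$

2) If $0<a\le1/8$, then
$$\mathbb P\big(X_s+a\sqrt s\notin(-\tfrac12,0),\ 1\le s\le t\big)\le C(t+1)^{-1/2+a}.\tag{3}$$

3) Let $F\ge0$ be a measurable function of $H_i$, of the preceding $\lfloor i/2\rfloor$ values in reverse order, and of the following $n-i$ values. Then
$$\mathbb E F\le\frac1{\sqrt{\pi i}}\int_{\mathbb R}\mathbb E\,F(h;\,h+X;\,h+X')\,dh.\tag{4}$$

*Proof.* The first two assertions are trivial for $t=0$, so let $t\ge1$.

1) From any starting point, the mean number of visits to $I$ at times $1,\dots,t$ is at most
$$m:=r\sum_{s\le t}(2\pi s)^{-1/2},$$
and $m\ge cr\sqrt t$. From the origin, this mean is at least
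$$r\sum_{s\le t}(2\pi s)^{-1/2}e^{-(\rho+1)^2/(2s)}\ge m-Cr(\rho+1).$$
By the strong Markov property, it is also at most $1+m$ times the probability of a visit. The probability of no visit is thus at most $(1+Cr(\rho+1))/(1+m)$, which gives (2).

2) Adding $a\sqrt s$ shifts the increments by a vector $b$ with $|b|^2\le a^2(1+\log t)$. Let $E$ be the event that $X$ avoids $(-\frac12,0)$ up to time $t$. Apply the Gaussian change of measure, and then Hölder's inequality with exponents $1/(1-a)$ and $1/a$. The probability in (3) is at most
$$\mathbb P(E)^{1-a}e^{|b|^2/(2a)}\le C(t+1)^{-(1-a)/2}(et)^{a/2}.$$

3) The density of $H_{\lceil i/2\rceil}$ is at most $(\pi i)^{-1/2}$. Insert this bound in the joint density of $H_{\lceil i/2\rceil},\dots,H_n$, and use the symmetry of the increments. ∎

### B. Proof of Proposition 4

Define
$$M_i:=\Big\{\mu\in\mathbb R^n:\ \sum_j\mu_j=0,\ \ \sum_j\mu_jH_j=0,\ \ y_j\mu_j\ge0\text{ for }j\ne i\Big\}.$$
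We claim that, almost surely, $x_i$ is a PSV if and only if no nonzero $\mu\in M_i$ satisfies $\sum_j\mu_jU_j=0$. Recall that, almost surely, any $d+1$ or fewer inputs are affinely independent.

Suppose that such a $\mu$ exists and that $A$ is as in Definition 2. Then $\sum_j\mu_jA(x_j)=0$ and all terms are nonnegative, so $A(x_j)=0$ whenever $\mu_j\ne0$. These inputs are affinely dependent, so there are at least $d+2$ of them. This forces $A\equiv0$, a contradiction.

Suppose that no such $\mu$ exists. Then $y_i(x_i,1)$ is outside the conical hull of the vectors $y_j(x_j,1)$, $j\ne i$. By Farkas' lemma, there is an affine $A_0$ with $y_iA_0(x_i)<0$ and $y_jA_0(x_j)\ge0$ for $j\ne i$. Add to $A_0$ the positive multiple of the first coordinate that makes it vanish at $x_i$. The resulting $A$ has $y_jA(x_j)>0$ for $j\ne i$. This proves the claim.

Regard vectors $\mu$ with zero sum as linear functionals on $\mathcal V$, hence as elements of $\mathcal V$. The cone $N_i$ is generated by $\pm H$ and by the coordinate vectors of index $j\ne i$ multiplied by $-y_j$. Its polar in $\mathcal V$ is therefore $M_i$. By Moreau's decomposition, the statistical dimension of $M_i$ is $D_i$.

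The $p=d-1$ coordinates of $U$ are independent standard Gaussian vectors of $\mathcal V$, independent of $H$. If $p<n-1$, the equation $\sum_j\mu_jU_j=0$ defines a uniformly random subspace of codimension $p$. Apply (F1), with $t=p/2$ for assertion 1) and $t=D_i/2$ for assertion 2).

If $p\ge n-1$, the subspace is $\{0\}$ and $D_i\le n-1<2d$. Both assertions are then trivial. ∎

### C. Proof of Proposition 5

Put $\eta:=\lambda^{-1/2}$ and $\Delta:=\lceil\sqrt{n\lambda}\,\rceil$. Let $J\subseteq\{1,\dots,n\}$ consist of $1$, $n$, the multiples of $\Delta$, and all $j$ with $|H_j|\le\eta$. Then $\mathbb E|J|\le C\sqrt{n/\lambda}$. For $j\notin J$ let $t_j:=\min_{k\in J}|j-k|$, so that
$$t_j\le\min(\Delta,\ j-1,\ n-j).$$

Condition on $H$. Let $\bar W$ be the piecewise linear interpolant of $W$ with knots $J$, and put $V:=W-\bar W$. This is an orthogonal decomposition, and $\mathbb E_W\|\bar W\|^2=|J|-1$. The vector $V$ is standard Gaussian in the space of sequences vanishing on $J$. It consists of Gaussian bridges, so $\operatorname{Var}V_j\le t_j$.

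Apply (F2) in that space, and then (F3). With $\psi(v):=-\log\mathbb P(|Z|\le v)$, we obtain
$$\Phi(\lambda)\le|J|+2\sum_{j\notin J}\psi\Big(\frac{\lambda|H_j|}{\sqrt{t_j}}\Big)=|J|+2\int_0^\infty\nu(v)\,|\psi'(v)|\,dv,\tag{5}$$
where $\nu(v):=\#\{j\notin J:\lambda|H_j|\le v\sqrt{t_j}\}$.

Suppose that $j$ is counted by $\nu(v)$, with $H_j=h$. Then $\eta<|h|\le v\sqrt\Delta/\lambda$. Moreover,
$$\ell:=\Big\lfloor\frac{\lambda^2h^2}{2v^2}\Big\rfloor\le\frac{t_j}2,$$
so the walk avoids $(0,\eta)$ for $\ell$ steps on each side of $j$. Both windows lie within the range allowed in (4). By (4) and (2),
$$\mathbb E\,\nu(v)\le C\sqrt n\int_{\eta<h\le v\sqrt\Delta/\lambda}\frac{v^2(\lambda+h^2)}{\lambda^2h^2}\,dh\le C\sqrt n\Big(\frac{v^2}{\sqrt\lambda}+\frac{v^3\sqrt\Delta}{\lambda^3}\Big).$$
Since $n\le\lambda^9$, we have $\Delta\le2\lambda^5$. Hence
$$\mathbb E\,\nu(v)\le C(v^2+v^3)\sqrt{n/\lambda}.$$
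Finally, $|\psi'(v)|$ is $O(1/v)$ at zero and has Gaussian decay at infinity. Taking expectations in (5) gives the result. ∎

### D. Proof of Proposition 6

Changing the signs of $H$, $W$ and $f$ if necessary, assume $y_i=1$. Let $f^0$ be a point of $B_\lambda$ nearest to $W$.

1) Let $Q_i$ be the convex cone $\{g:g_j\ge g_i\ \forall j\}$, and put $\rho_i(\cdot):=\operatorname{dist}(\cdot,Q_i)$. For a standard walk, $\rho_i^2$ is the sum of independent copies of $\Gamma_{i-1}$ and $\Gamma_{n-i}$. Formula (1) with $\theta=-1/4$ gives
$$\mathbb E\,e^{\rho_i^2/4}\le\sqrt{en}.$$
By Jensen's inequality, $\mathbb E_W\rho_i(-W)^2\le2\log(en)$. By Markov's inequality and a union bound, with probability at least $1-4/n$ we have $\rho_i(\pm H)^2\le10\log n$ for all $i$ and both signs.

Let $g\in Q_i$ be nearest to $\lambda H-W$, normalized by $g_i=0$. Put
$$f^1:=\lambda H-g,\qquad f:=\max(f^0,f^1),$$
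where the maximum is taken coordinatewise. Since $f^1\le\lambda|H|$ with equality at $i$, we have $f\in B_\lambda$ and $f_i=\lambda H_i$. Thus $f\in N_i$.

The sequence $f-W$ is the maximum of $f^0-W$ and $f^1-W$. Each of its increments is therefore bounded, in absolute value, by the larger of the two corresponding increments. As $\rho_i$ is sublinear,
$$\|f-W\|^2\le\|f^0-W\|^2+\|f^1-W\|^2\le\|f^0-W\|^2+\big(\lambda\rho_i(H)+\rho_i(-W)\big)^2.$$
Averaging over $W$ proves 1).

2) Define
$$\phi_j:=H_i\Big(1-\frac{|j-i|}{\lfloor T\rfloor+1}\Big)_+.$$
Then $\|\phi\|^2\le2\eta^2/T$, and isolation gives $|\phi_j|\le|H_j|/2$ for $j\ne i$. The sequence $f:=f^0+4\lambda\phi$ satisfies
$$f_i/H_i\ge3\lambda\ge f_j/H_j\qquad(j\ne i),$$
so $f\in N_i$. Since $\|f-W\|^2\le2\|f^0-W\|^2+32\lambda^2\|\phi\|^2$, averaging over $W$ proves 2). ∎

### E. Proof of Proposition 7

1) Extend $H$ to all times and repeat the following three phases: wait for a visit to $(0,\eta)$; wait $\lceil\eta^{-2}\rceil$ further steps; wait for a visit to $(-\eta,0)$. Every cycle completed by time $n$ supplies a pair $(j_r,k_r)$.

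The duration $\tau$ of each phase satisfies
$$\mathbb P(\tau>t)\le\frac C{\eta\sqrt{t+1}}.$$
For the first phase this is (2), and for the second it is immediate. For the third, average (2) over the starting point, whose mean distance from the target is at most $C/\eta$. Hence $\mathbb E\min(\tau,n)\le C\sqrt n/\eta$.

If $R(\eta)<s$, the values $\min(\tau,n)$ of the first $3\lceil s\rceil$ phases sum to at least $n$. Markov's inequality proves 1).

2) Put $\lambda:=\eta^{-2}$. Take $f\in N_i$ and let $\lambda_f:=f_i/H_i$.

Suppose first that $\lambda_f\le\lambda$. Then $f_{j_r}\le\lambda H_{j_r}$ and $f_{k_r}\ge\lambda H_{k_r}$, whence
$$f_{j_r}-f_{k_r}\le2/\eta\le2\sqrt{k_r-j_r}.$$
Given $H$, the variables $Z_r:=(W_{j_r}-W_{k_r})/\sqrt{k_r-j_r}$ are independent standard normals. The Cauchy–Schwarz inequality on each interval $[j_r,k_r]$ gives
$$\|W-f\|^2\ge Y:=\sum_{r\le R(\eta)}(Z_r-2)_+^2.$$

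Suppose now that $\lambda_f>\lambda$. Then $y_if/\lambda_f\in G_i$. Let $v\in\mathcal V$ be the unit vector in the direction of the element of least norm of $G_i$. By convexity, $\langle v,g\rangle\ge e_i$ for all $g\in G_i$. Hence $|\langle v,f\rangle|\ge\lambda e_i\ge\sqrt s$. With the standard normal $Z:=\langle v,W\rangle$, it follows that
$$\|W-f\|^2\ge(\sqrt s-|Z|)_+^2\ge s/2-Z^2.$$

In both cases $\|W-f\|^2\ge\min(Y,s/2)-Z^2$, and the right side does not depend on $f$. The variable $Y$ is a sum of at least $s$ independent copies of $(Z_1-2)_+^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge cs\mid H)\ge c$. Therefore $D_i\ge cs-1$. ∎

### F. Proof of Proposition 8

1) By symmetry it suffices to count the indices with $H_i=h>0$. If $e_i\le a$, the Cauchy–Schwarz inequality gives $h-H_j\le a\sqrt{|i-j|}$ whenever $H_j>0$. Thus
$$H_{i\pm s}\notin(0,\ h-a\sqrt s)\qquad\text{whenever }1\le i\pm s\le n.\tag{6}$$
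We distinguish three ranges of $h$.

*Range $h\le\sqrt a$.* The mean number of all indices in this range is at most $C\sqrt{na}$.

*Range $\sqrt a<h\le\sqrt{an}$.* For $0\le\ell<n$, let $q(h,\ell)$ be the probability that $h+X_s\notin(0,h-a\sqrt s)$ for $1\le s\le\ell$. Set
$$T:=\frac{\max(1,h^2)}{4a},\qquad t:=\min(\lfloor T\rfloor,\ell).$$
Then $T\le n$ and $a\sqrt T\le h/2$. Since also $\ell+1\le n$, we have $t+1\ge T(\ell+1)/n$.

If $h\le1$, the walk $h+X$ must avoid $(0,h/2)$ for $t$ steps. By (2) and $q\le1$,
$$q(h,\ell)\le C\big(h^2(t+1)\big)^{-3/8}.$$
If $h>1$, then $h-a\sqrt s>1/2$ for $s\le t$. The event in (3) must then occur, so $q(h,\ell)\le C(t+1)^{-3/8}$. In both cases,
$$q(h,\ell)\le C\Big(\frac{an}{h^2(\ell+1)}\Big)^{3/8}.$$
Apply (4), with $\ell=\lfloor i/2\rfloor$ backward and $\ell=n-i$ forward. The contribution of this range is at most
$$C\sum_{i=1}^n\frac1{\sqrt i}\Big(\frac ni\Big)^{3/8}\Big(\frac n{n-i+1}\Big)^{3/8}\int_{\sqrt a}^\infty\Big(\frac a{h^2}\Big)^{3/4}dh\le C\sqrt{na}.$$

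*Range $h>\sqrt{an}$.* Here $h>1$ and $a\sqrt n\le h/2$. By (6), the independent standard walks
$$(H_{i-s}-H_i)_{s\le i-1}\qquad\text{and}\qquad(H_{i+s}-H_i)_{s\le n-i}$$
both realize the event in (3). The contribution is at most
$$C\sum_{i=1}^n\big(i(n-i+1)\big)^{-1/2+a}\le Cn^{2a}=C(na)^{2a}a^{-2a}\le C\sqrt{na},$$
because $na\ge1$ and $a^{-2a}$ is bounded. This proves 1).

2) Condition on $H_i$ and put
$$t:=\min\Big(n-i,\ \Big\lfloor\frac{H_i^2}{2\log n}\Big\rfloor\Big).$$
By the Gaussian maximal inequality, the label changes during $[i,i+t]$ with probability at most $1/n$.

If it does not change, then for each $g\in G_i$ the sequence $y_iH-g$ vanishes at $i$ and is nonnegative on $[i,i+t]$. So $e_i^2$ is at least the variable $\Gamma_t$ built from the next $t$ increments of $y_iH$. These increments are conditionally standard normal.

Choose $\theta>0$ such that $z=\varepsilon/4$ in (1), and set $\kappa:=\varepsilon/(8\theta)$. Then
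$$\mathbb P(\Gamma_t\le\kappa\log n\mid H_i)\le n^{\theta\kappa}(t+1)^{-(1-z)/2}\le n^{\varepsilon/4}(t+1)^{-1/2}.$$
Moreover,
$$\mathbb E\,(t+1)^{-1/2}\le\frac1{\sqrt{n-i+1}}+\mathbb E\min\Big(1,\frac{\sqrt{2\log n}}{|H_i|}\Big)\le\frac1{\sqrt{n-i+1}}+\frac{C(\log n)^{3/2}}{\sqrt i}.$$
Summing over $i$ bounds the mean count by $1+Cn^{1/2+\varepsilon/4}(\log n)^{3/2}$, which proves 2). ∎
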